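# On the sharpness of Zolotarev bounds for matrices with displacement structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beckermann and Townsend showed that Zolotarev numbers bound the singular values of matrices with displacement structure and normal coefficients. In this paper, we study how much that bound can lose. If the disjoint compact sets $E$ and $F$ containing the two spectra lie on opposite sides of a circle or line, which both may touch, then it loses nothing: for each $k$, some matrix of displacement rank $1$ has $\sigma_{k+1}/\sigma_1=Z_k(E,F)$. Without such a circle the bound on $\sigma_{k+1}/\sigma_1$ can be too large by an unbounded factor, even when $E$ and $F$ are the spectra themselves. For example, on two interleaved grids of $n$ points every matrix of displacement rank $1$ has a $\tfrac12$-rank of at most $18\sqrt n$, while the Zolotarev bound exceeds $n/24$. We prove that this quadratic loss is the worst possible, up to an absolute constant, for all disjoint compact sets and all accuracies $0<\epsilon\le\tfrac12$.

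## 1. Introduction

Zolotarev numbers are the standard tool for explaining why Cauchy matrices, Löwner matrices, and solutions of Sylvester equations have low numerical rank. They supply upper bounds, and it is natural to ask whether a different argument could supply much better ones. In this paper, we answer this question for the $\epsilon$-rank when the coefficient matrices are normal.

Throughout, $E$ and $F$ are nonempty disjoint compact subsets of $\mathbb C$. Let $\mathcal X_\nu(E,F)$ be the set of nonzero matrices $X$, of any size, such that
$$\operatorname{rank}(AX-XB)\le\nu$$
for some normal matrices $A$ and $B$ with $\sigma(A)\subseteq E$ and $\sigma(B)\subseteq F$. Beckermann and Townsend [2, Thm. 2.1] proved that
$$\sigma_{j+\nu k}(X)\le Z_k(E,F)\,\sigma_j(X),\qquad X\in\mathcal X_\nu(E,F),\tag{1.1}$$
where singular values beyond the size of $X$ are zero and
$$Z_k(E,F)=\inf_{r\in\mathcal R_{k,k}}\frac{\sup_{z\in E}|r(z)|}{\inf_{z\in F}|r(z)|}.$$
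Here $\mathcal R_{k,k}$ consists of the quotients of elements of $\mathcal P_k$, the polynomials of degree at most $k$. Recall that $Z_k\le1$, that $Z_{k+l}\le Z_kZ_l$, and that $Z_k$ is Möbius invariant.

Bounds on the numerical rank use (1.1) with $j=1$. For $\nu=1$, the best possible constant in that case is
$$S_k(E,F)=\sup_{X\in\mathcal X_1(E,F)}\frac{\sigma_{k+1}(X)}{\sigma_1(X)}.$$
Up to unitary factors, the members of $\mathcal X_1(E,F)$ are the generalized Cauchy matrices $[s_it_j/(x_i-y_j)]$ with nodes $x_i\in E$ and $y_j\in F$. A Möbius transformation of the nodes only rescales rows and columns, so $S_k$ is also Möbius invariant.

The $\epsilon$-rank of $X$ is the least $k$ with $\sigma_{k+1}(X)\le\epsilon\|X\|_2$. We set
$$R_\epsilon=\min\{k:S_k(E,F)\le\epsilon\},\qquad K_\epsilon=\min\{k:Z_k(E,F)\le\epsilon\}.$$
Thus $R_\epsilon$ is the largest $\epsilon$-rank in $\mathcal X_1(E,F)$, and $K_\epsilon\ge R_\epsilon$ is the bound that (1.1) gives for it. Table 1 lists what we prove.

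| Sets $E$, $F$ | Singular values | $\epsilon$-rank | Ref. |
|---|---|---|---|
| On opposite closed sides of a circle or line | $S_k=Z_k$ | $K_\epsilon=R_\epsilon$ | Sec. 2 |
| Two interleaved families of $\sqrt n$ segments | $S_k\le 9\sqrt n/(k+1)$, but $Z_k\ge e^{-15k/n}$ | $R_\epsilon\le9\sqrt n/\epsilon$, but $K_\epsilon\ge\frac n{15}\log\frac1\epsilon$ | Sec. 3 |
| Arbitrary | $Z_k\le Ck^{10}S_k$ | $K_\epsilon\le CR_\epsilon^2$ | Secs. 4, 5 |

*Table 1. Comparison of the Zolotarev bound with the true worst case, for $k\ge1$ and $0<\epsilon\le1/2$. The constant $C$ is absolute.*

The example is also extremal in its dependence on $\epsilon$. For fixed $\eta>0$ and $k^{-1/2+\eta}\le\epsilon\le1/2$, Corollary 5.2 shows that
$$\sup\{K_\epsilon(E,F):R_\epsilon(E,F)\le k\}\asymp\epsilon^2k^2\log(1/\epsilon),$$
with constants that depend only on $\eta$.

In [2, Sec. 3] the authors expect that asymptotically sharp bounds require the discrete Zolotarev numbers $Z_k(\sigma(A),\sigma(B))$. In the worst case over right-hand sides of rank one, we find that these numbers are exactly sharp for Hermitian $A$ and $B$ with disjoint spectra. For planar spectra they can exceed $S_k$ by a factor of order $\sqrt k$, but never by more than a fixed power of $k$.

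The earlier converses that we know concern special sets or other norms. The closest is due to Moussa [10], who showed that $Z_k$ is the least pointwise relative error in a rank $k$ approximation of the Cauchy kernel on real sets with disjoint convex hulls. Oseledets [11] studied lower bounds for this kernel on two intervals, and Townsend and Wilber [14] gave nearly extremal Sylvester equations for two discs. Beckermann [1] determined the least condition number of a positive definite Hankel matrix up to a factor of the order of its size. Section 2 is also related in spirit to the theorem of Fisher and Micchelli [5], which expresses certain $n$-widths through minimal Blaschke products. For general planar sets, recent work has concentrated on upper bounds [12, 16].

We proceed in four steps. In Section 2 we construct matrices that attain (1.1). In Section 3 we give a bound of a different kind and show that it beats (1.1) on interleaved sets. In Section 4 we build rational functions from information on singular values, and in Section 5 we extend this to all accuracies. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line, and $C_\eta$ depends only on $\eta$.

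## 2. The singular values for sets separated by a circle

We say that a circle or line *separates* $E$ and $F$ if $E$ lies in one of the two closed regions that it bounds and $F$ lies in the other. In particular, $\mathbb R$ separates any two disjoint compact real sets.

**Theorem 2.1.** *Suppose that a circle or line separates $E$ and $F$. Then, for every $k\ge0$, there is a nonzero $m\times n$ generalized Cauchy matrix $X$ with nodes in $E$ and $F$ and $m+n\le4k+2$ such that*
$$\sigma_{k+1}(X)=Z_k(E,F)\,\sigma_1(X).$$

*Proof.* If $k=0$, or if $E$ or $F$ has at most $k$ points (so that $Z_k=0$), then a $1\times1$ matrix will do. Assume otherwise.

If the circle is contained in $E\cup F$, then by connectedness it is contained in one of the two sets, and we move it slightly toward the other. Hence we may send a point of the circle outside $E\cup F$ to infinity and assume that $E\subset\overline{\mathbb C_+}$ and $F\subset\overline{\mathbb C_-}$, where $\mathbb C_\pm$ are the open upper and lower half-planes. In Steps 1–4 we assume that $E\subset\mathbb C_+$ and $F\subset\mathbb C_-$.

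*Step 1: two measures.* Consider $\max_E|p/q|\cdot\max_F|q/p|$ for $p,q\in\mathcal P_k$. It does not increase if a zero of $p$ in $\mathbb C_-$, or a zero of $q$ in $\mathbb C_+$, is replaced by its conjugate. The pairs of unit-norm polynomials without such zeros form a compact set, so a minimizer $(p,q)$ exists in that set. Scale $r=p/q$ so that
$$\max_E|r|=Z:=Z_k(E,F)>0,\qquad \min_F|r|=1.$$
Let $E_0$ and $F_0$ be the sets where these values are attained. Note that $pq\ne0$ on $E_0\cup F_0$.

We use an optimality condition of Kolmogorov type (compare [9]). Let $V=\mathcal P_k/p+\mathcal P_k/q$. No function $h=p_1/p-q_1/q\in V$ satisfies $\max_{E_0}\operatorname{Re}h<\min_{F_0}\operatorname{Re}h$, because $(p+\tau p_1,q+\tau q_1)$ would then be a better pair for small $\tau>0$. Therefore the convex hulls, in the dual of $V$, of the evaluations at $E_0$ and at $F_0$ intersect. That is, there are finitely supported probability measures $\alpha$ on $E_0$ and $\beta$ on $F_0$ with
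$$\int h\,d\alpha=\int h\,d\beta,\qquad h\in V.\tag{2.1}$$
Since $\dim V\le2k+1$ and $1\in V$, these are at most $4k+2$ real linear conditions, including the normalizations. By Carathéodory's theorem we may take $\alpha$ to have masses $\alpha_i>0$ at $x_1,\dots,x_m$ and $\beta$ to have masses $\beta_j>0$ at $y_1,\dots,y_n$, with $m+n\le4k+2$.

*Step 2: a factorization.* With $\omega_E(z)=\prod_i(z-x_i)$ and $\omega_F(z)=\prod_j(z-y_j)$, write
$$\Phi(z)=\int\frac{d(\alpha-\beta)(w)}{z-w}=\frac{Q(z)}{\omega_E(z)\omega_F(z)}.$$
The polynomial $Q$ does not vanish at any node. We have $\operatorname{Im}\Phi>0$ on $\mathbb R$. At infinity, $z^2\Phi(z)$ tends to $\int w\,d(\alpha-\beta)$, which also has positive imaginary part. Hence $\deg Q=m+n-2$, and $(1+z^2)\Phi(z)$ has winding number zero along $\mathbb R\cup\{\infty\}$. By the argument principle,
$$Q=Q_+Q_-,\qquad \deg Q_+=m-1,\quad\deg Q_-=n-1,$$
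where $Q_\pm$ has all its zeros in $\mathbb C_\pm$.

The function $h(w)=w$ violates (2.1), so it is not in $V$, and thus $\deg p=\deg q=k$. If $\zeta$ is a zero of $p$ or $q$ of order $l$, then (2.1) with $h=(w-\zeta)^{-1},\dots,(w-\zeta)^{-l}$ shows that $\Phi$ vanishes to order at least $l$ at $\zeta$. Hence $p$ divides $Q_+$ and $q$ divides $Q_-$.

*Step 3: two inequalities.* We claim that
$$\int|f|^2d\alpha\le\int|f|^2d\beta\quad(f\in\mathcal P_{n-1}/Q_-),\qquad \int|g|^2d\beta\le\int|g|^2d\alpha\quad(g\in\mathcal P_{m-1}/Q_+).\tag{2.2}$$
Let $V_-=\mathcal P_{n-2}/Q_-$. By partial fractions, $\int f\,d(\beta-\alpha)=0$ for $f\in V_-$. Adding a constant to $f$ therefore leaves $\int|f|^2d(\beta-\alpha)$ unchanged, and it suffices to treat $f\in V_-$.

Define $T:V_-\to V_-$ by $Tf=wf-(wf)(\infty)$. Its eigenvalues are the zeros of $Q_-$, so $f_\tau=e^{-i\tau T}f\to0$ as $\tau\to\infty$. Moreover,
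$$\frac d{d\tau}\int|f_\tau|^2d(\beta-\alpha)=2\int|f_\tau|^2\operatorname{Im}w\;d(\beta-\alpha)\le0.$$
This proves the first inequality. The second follows in the same way, using $Q_+$ and $e^{i\tau T}$.

*Step 4: the matrix.* Let $X$ be the matrix that maps $v=(\sqrt{\beta_j}f(y_j))_j$ to $(\sqrt{\alpha_i}f(x_i))_i$ for every $f\in\mathcal P_{n-1}/Q_-$. By Lagrange interpolation,
$$X_{ij}=\frac{\sqrt{\alpha_i}\,\omega_F(x_i)}{Q_-(x_i)}\cdot\frac1{x_i-y_j}\cdot\frac{Q_-(y_j)}{\sqrt{\beta_j}\,\omega_F'(y_j)}.\tag{2.3}$$
The first inequality in (2.2) gives $\sigma_1(X)\le1$. Now let $f$ lie in the $(k+1)$-dimensional subspace $\mathcal P_k/q$. Then $g=f/r\in\mathcal P_k/p\subseteq\mathcal P_{m-1}/Q_+$, and the second inequality gives
$$\|Xv\|_2^2=Z^2\int|g|^2d\alpha\ge Z^2\int|g|^2d\beta=Z^2\|v\|_2^2.$$
Thus $\sigma_{k+1}(X)\ge Z\sigma_1(X)$, and (1.1) forces equality.

*Step 5: sets that touch the line.* Apply Steps 1–4 to $E+i\tau$ and $F-i\tau$, and let $\tau\downarrow0$. Along a subsequence the sizes are constant, and the nodes, the normalized matrices, and the jointly normalized pairs $(p,q)$ converge. We obtain a generalized Cauchy matrix with nodes in $E$ and $F$, a number $Z^*$ equal to its ratio $\sigma_{k+1}/\sigma_1$, and a pair $(p,q)\ne(0,0)$ with
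$$|p|\le Z^*|q|\ \text{ on }E,\qquad|q|\le|p|\ \text{ on }F.$$
It remains to show that $Z_k(E,F)\le Z^*$.

Both sets have more than $k$ points, so neither $p$ nor $q$ is zero. If their greatest common divisor has degree $d$, then $r=p/q\in\mathcal R_{k-d,k-d}$. We have $|r|\le Z^*$ on $E$ and $|r|\ge1$ on $F$, except at no more than $d$ points. By continuity, these points are isolated in $E\cup F$.

Translate $r$ slightly so that it is finite and nonzero at each exceptional point $e$. Then multiply it by $(z-e)/(z-e-\tau)$ if $e\in E$, and by the reciprocal if $e\in F$. This puts a zero or a pole at $e$, and it has an arbitrarily small effect on the rest of $E\cup F$ when $\tau$ is small. The result lies in $\mathcal R_{k,k}$, so $Z_k(E,F)\le Z^*$. ∎

The other indices in (1.1) follow quickly.

**Corollary 2.2.** *Suppose that $E$ and $F$ are infinite and separated by a circle or line. Then $Z_k(E,F)$ is the smallest possible constant in (1.1) for every $j\ge1$, $\nu\ge1$, and $k\ge0$.*

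*Proof.* Let $X$ be as in Theorem 2.1 and choose new nodes $x_0\in E$ and $y_0\in F$. Since
$$\frac1{x-y}-\frac{x_0-y_0}{(x-y_0)(x_0-y)}=\frac{x-x_0}{x-y_0}\cdot\frac1{x-y}\cdot\frac{y-y_0}{y-x_0},$$
there is a bordered generalized Cauchy matrix, with $s_0=t_0=\tau$ and the other weights independent of $\tau$, whose Schur complement is $X$. As $\tau\to\infty$ its block triangular factors tend to the identity, so its singular values after the first tend to those of $X$. Repeating this $l$ times makes $\sigma_{l+1+k}/\sigma_{l+1}$ arbitrarily close to $Z_k$. Take $l=\lfloor(j-1)/\nu\rfloor$ and form the Kronecker product with $I_\nu$. ∎

For two disjoint intervals, Theorem 2.1 and the lower bound on $Z_k$ in [2, Cor. 3.2] show that neither the rate nor the constant $4$ in the bound for Cauchy matrices in [2, Cor. 4.2] can be improved.

## 3. The singular values for interleaved sets

Without a separating circle, the singular values can be forced to decay when the Zolotarev numbers do not. We use a theorem of Bhatia, Davis, and McIntosh [4], with the constant from [3]: if $A$ and $B$ are normal and their spectra are at distance at least $\delta>0$, then $\|X\|\le(2.91/\delta)\|AX-XB\|$ in every unitarily invariant norm.

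**Lemma 3.1.** *Suppose that $E\cup F$ lies in a disc of radius $\rho$ and that $\operatorname{dist}(E,F)\ge\delta$. Then*
$$\sigma_j(X)\le\frac{5.82\,\nu\rho}{\delta j}\,\|X\|_2,\qquad X\in\mathcal X_\nu(E,F),\quad j\ge1.$$

*Proof.* Shifting $A$ and $B$ by the center of the disc shows that $\|AX-XB\|_2\le2\rho\|X\|_2$. Hence the nuclear norm of $AX-XB$ is at most $2\nu\rho\|X\|_2$. The nuclear norm of $X$ is at least $j\sigma_j(X)$, and the cited theorem compares the two. ∎

This bound depends on the ratio of lengths $\rho/\delta$. The degree of a rational function that distinguishes $E$ from $F$ can instead depend on the ratio of areas $(\rho/\delta)^2$.

**Theorem 3.2.** *Let $L\ge1$ be an integer and $n=L^2$. Define*
$$E=\{l+it:\ l=1,\dots,L,\ \tfrac12\le t\le L+\tfrac12\},\qquad G=\{l+il':\ l,l'=1,\dots,L\}\subset E,$$
*and $F=E+\frac12$. Then every $X\in\mathcal X_\nu(E,F)$ satisfies $\sigma_j(X)\le9\nu\sqrt n\,\|X\|_2/j$, whereas*
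$$Z_k(E,F)\ge e^{-15k/n}\quad(k\ge0),\qquad Z_k(G,G+\tfrac12)\ge e^{-15k/(n-2k)}\quad(0\le k<n/2).$$

*Proof.* The first claim is Lemma 3.1 with $\rho=L/\sqrt2$ and $\delta=1/2$.

For the others we use the length–area method, in a form close to Gončar's capacity bound [6]. Let $r\in\mathcal R_{k,k}$ satisfy $|r|\le e^{-\ell}$ on $E$ and $|r|\ge1$ on $F$, where $\ell>0$. Let $u$ be $\log|r|$ truncated to the range $[-\ell,0]$. Since $r$ takes each value at most $k$ times,
$$\int_{\mathbb C}|\nabla u|^2dA\le k\int_{e^{-\ell}<|w|<1}\frac{dA}{|w|^2}=2\pi k\ell.$$
The $n$ open discs of radius $\frac12$ centered at the points of $G+\frac14$ are disjoint. In each, every concentric circle of radius $t\in(\frac14,\frac12)$ meets both $E$ and $F$. On that circle $\oint|\nabla u|\,ds\ge2\ell$, and so $\oint|\nabla u|^2ds\ge2\ell^2/(\pi t)$. Integrating in $t$ and summing over the discs gives $2n\ell^2\log2/\pi\le2\pi k\ell$. Hence $\ell\le15k/n$.

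Suppose now that the bounds on $|r|$ hold only on $G$ and $G+\frac12$. Discard the at most $2k$ discs that contain a zero or pole of $r$. In the other discs $\log|r|$ is harmonic, and each of the circles encloses a point of $G$ and a point of $G+\frac12$. By the maximum principle, $u$ still takes the values $-\ell$ and $0$ on each circle. The same argument applies with $n-2k$ in place of $n$. ∎

For the two grids, $Z_k>1/2$ whenever $k\le n/24$. Therefore
$$R_{1/2}\le18\sqrt n,\qquad K_{1/2}>n/24.$$
Taking $L=\lceil\sqrt{24k}\rceil$ gives, for each $k\ge1$, finite sets with
$$Z_k>\tfrac12,\qquad S_k\le54/\sqrt k.\tag{3.1}$$
These statements concern (1.1) with $j=1$. We do not claim a similar improvement for larger $j$.

## 4. Zolotarev numbers bounded by singular values

In this section, we show that for fixed $\epsilon\le1/2$ no pair of sets gives a larger order of discrepancy between $R_\epsilon$ and $K_\epsilon$ than those in Theorem 3.2. Part (b) of the following theorem is needed in Section 5.

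**Theorem 4.1.** *Let $\eta>0$ and suppose that $S_k(E,F)\le\epsilon\le1/2$. Then there is an integer $N\le C_\eta(\epsilon^2k^2+k^{1+\eta})$ with the following properties.*

*(a) $Z_N(E,F)\le1/2$.*

*(b) There is a Lipschitz function $\varphi:\mathbb C\to[0,1]$, equal to $1$ near $E$, equal to $0$ near $F$, and constant near $\infty$, such that*
$$\int\frac{|\nabla\varphi(\zeta)|}{\operatorname{dist}(\zeta,E\cup F)}\,dA(\zeta)\le N.$$

We first show that $E$ and $F$ cannot be close to each other in too many places, since otherwise some Cauchy matrix would have too many large singular values. We then spend a few poles on each such place.

Let $D(z,r)$ denote a closed disc, and let $TD$ be the disc concentric with $D$ and $T$ times as large. A set is *mixed* if it meets both $E$ and $F$. We fix $a=10^4$ and $b=3a$.

### 4.1. Cauchy matrices with many large singular values

Given a point $z_0$ and pairs $(x_i,y_i)\in E\times F$, let $m_i\le M_i$ be the distances of $x_i$ and $y_i$ from $z_0$, in increasing order. The pairs with $1\le i\le\ell$ form a *chain* of length $\ell$ if $m_{i+1}\ge aM_i$ for $1\le i<\ell$. The *depth* of a disc is the greatest length of a chain, about any $z_0$, whose points all lie in the disc. Thus a disc has positive depth exactly when it is mixed.

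**Lemma 4.2.** *Suppose that $S_k(E,F)\le\epsilon\le1/2$. Let $D_1,\dots,D_n$, with $n\ge1$, be discs of depth at least $\ell\ge1$ such that the discs $2D_i$ are disjoint. Then $\ell\le k$ and*
$$n\le C\Big(\frac k\ell\log(2k)+\frac{\epsilon^2k^2}{\ell^2}\Big).$$

*Proof.* Consider first one chain, with $z_0=0$. Set
$$s_1=1,\qquad s_j=\sqrt a\,\frac{M_j}{|y_j|}\,s_{j-1},\qquad t_j=\frac{x_j-y_j}{s_j}.$$
The matrix $X=[s_it_j/(x_i-y_j)]$ has unit diagonal. For $i<j$, using $|x_j||y_j|=m_jM_j$, we find that
$$|X_{ij}|\le\frac{s_i}{s_j}\frac{4M_j}{|y_j|}\le4a^{-(j-i)/2},$$
$$|X_{ji}|\le\frac{s_j}{s_i}\frac{4M_i}{|x_j|}\le4a^{(j-i)/2}\prod_{l=i+1}^j\frac{M_{l-1}}{m_l}\le4a^{-(j-i)/2}.$$
Hence $\|X-I\|_2\le8/99<0.1$. As $S_k\le1/2$, this forces $\ell\le k$. If the chain lies in a disc of radius $r$, then the Sylvester equation gives $\|s\|_2\|t\|_2\le2.2r$. We rescale the weights so that $\|s\|_2=\|t\|_2$.

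Now let $D_i=D(z_i,r_i)$, take a chain of length $\ell$ in each disc, and form one generalized Cauchy matrix from all the nodes and weights. Its $(i,j)$ block, for $i\ne j$, has Frobenius norm at most $5w_{ij}$, where
$$w_{ij}=\frac{\sqrt{r_ir_j}}{|z_i-z_j|}.$$

Fix $i$, $\tau>0$, and an integer $l\ge0$. Consider the indices $j$ with $r_j\ge r_i$, $w_{ij}\ge\tau$, and $2^lr_i\le|z_i-z_j|<2^{l+1}r_i$. Their discs are disjoint, lie in $2^{l+2}D_i$, and have radii at least $r_i\max(1,\tau^24^l)$. Comparing areas, there are at most $16\min(4^l,\tau^{-4}4^{-l})$ of them. The sum over $l$ is at most $C\tau^{-2}$. So, among the $j$ with $r_j\ge r_i$, the $p$th largest $w_{ij}$ is at most $Cp^{-1/2}$. Therefore
$$\sum_{i\ne j}w_{ij}\le Cn^{3/2},\qquad\sum_{i\ne j}w_{ij}^2\le Cn\log(2n).$$

Let $n_0=\lceil(2k+1)/\ell\rceil\le4k/\ell$. We may assume that $n\ge2n_0$. Choosing $2n_0$ indices at random and using Markov's inequality, we find a subset on which the two sums are at most $Cn_0^2/\sqrt n$ and $Cn_0^2\log(2n)/n$. Keep the $n_0$ indices of this subset whose row sums $\sum_jw_{ij}$ within it are smallest. These row sums are at most $Cn_0/\sqrt n$.

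Write the corresponding Cauchy matrix as $X_0+Y$, where $X_0$ is its block diagonal part. Then $X_0$ has at least $2k+1$ singular values, all in $[0.9,1.1]$, and
$$\|Y\|_2\le\frac{Cn_0}{\sqrt n},\qquad\sigma_{k+1}(Y)^2\le\frac{\|Y\|_F^2}{k+1}\le\frac{Cn_0\log(2n)}n.$$
If $\sigma_{k+1}(Y)>0.1$, then $n\le Cn_0\log(2n_0)$. Otherwise Weyl's inequality gives
$$0.8\le\sigma_{k+1}(X_0+Y)\le\epsilon\,(1.1+Cn_0/\sqrt n),$$
and so $n\le C\epsilon^2n_0^2$. ∎

### 4.2. A finite set of marked points

We record where $E$ and $F$ are close by a greedy matching. The function $\lambda$ below is the local feature size used in mesh generation [13].

**Lemma 4.3.** *There is a finite set $P\subseteq E\cup F$ with at least two points such that the following hold, where $\lambda(z)$ is the second smallest of the distances from $z$ to the points of $P$.*

*(a) $|x-y|\ge\max(\lambda(x),\lambda(y))/(b+2)$ for all $x\in E$ and $y\in F$.*

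*(b) Every disc $D(z,2\lambda(z))$ is mixed.*

*(c) If $D(z_0,r_1)$ contains two points of $P$ and $\{r_1<|z-z_0|<r_2\}$ contains none, where $r_2\le\infty$, then $\{3br_1\le|z-z_0|\le r_2/(3b)\}$ is not mixed.*

*(d) The set $P\cap D(z_0,r)$ meets at most $19(1+\operatorname{depth}D(z_0,2r))$ of the annuli $\{2^l\le|z-z_0|<2^{l+1}\}$, $l\in\mathbb Z$.*

*Proof.* Choose a closest pair $(x_1,y_1)\in E\times F$, at distance $\rho_1$, and delete the open disc $B_1=\{|z-x_1|<b\rho_1\}$ from both sets. Repeat until one of the sets is empty. This takes finitely many steps, since the $x_i$ lie in a compact set and are at least $\operatorname{dist}(E,F)$ apart. Let $P$ consist of all the chosen points.

For any $(x,y)\in E\times F$, some $B_i$ contains $x$ or $y$. The first such $i$ satisfies $\rho_i\le|x-y|$.

(a) For this $i$, both $x_i$ and $y_i$ lie within $(b+2)|x-y|$ of $x$ and of $y$.

(b) The disc $D(z,\lambda(z))$ contains two points of $P$. If they form a chosen pair, we are done. Otherwise they belong to pairs $i<j$ and are at least $(b-1)\rho_i$ apart. Then $\rho_i\le\lambda(z)$, so pair $i$ lies in $D(z,2\lambda(z))$.

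(c) Suppose that $x\in E$ and $y\in F$ lie in the smaller annulus, and take $i$ as above. Then $x_i$ and $y_i$ are at distance less than $(2b+3)r_2/(3b)\le r_2$ from $z_0$, so they lie in $D(z_0,r_1)$. Hence $B_i\subset D(z_0,(2b+1)r_1)$, which contains neither $x$ nor $y$. This is a contradiction.

(d) Measure $m_i$ and $M_i$ from $z_0$. Call pair $i$ *long* if $M_i\ge2m_i$, and *short* otherwise.

A long pair has $\rho_i\ge M_i/2$, so every later pair has $m_j\ge(b/2-1)M_i\ge aM_i$. Thus the long pairs that meet $D(z_0,r)$ form a chain, and all but the last lie in $D(z_0,r)$. They account for at most $2(1+\operatorname{depth}D(z_0,2r))$ annuli.

A short pair that meets the $l$th annulus inside $D(z_0,r)$ lies in $D(z_0,2r)$ and has $2^{l-1}<m_i\le M_i<2^{l+2}$. Take one such pair for each available $l$ in a residue class modulo $17$. These form a chain, since $2^{14}>a$. So short pairs account for at most $17\operatorname{depth}D(z_0,2r)$ annuli. ∎

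### 4.3. Construction of the rational function

We now prove Theorem 4.1. The last step uses Vitushkin's idea of localizing the Cauchy–Green formula and truncating Laurent series [15]. Note that $\lambda$ is positive and $1$-Lipschitz.

*Proof of Theorem 4.1. Step 1: enlarging the sets.* Call $z$ *thin* if $\Sigma(z)=P\cap D(z,12b\lambda(z))$ has diameter at most $\lambda(z)/(12b)$. For each $\Sigma\subseteq P$ with at least two points, fix $p_\Sigma\in\Sigma$. By Lemma 4.3(c), the annulus
$$\{w:\ 3b\operatorname{diam}\Sigma\le|w-p_\Sigma|\le\operatorname{dist}(p_\Sigma,P\setminus\Sigma)/(3b)\}$$
is not mixed. Say that $\Sigma$ has type $E$ if this annulus misses $F$, and type $F$ otherwise.

If $z$ is thin and $\Sigma=\Sigma(z)$, then $|z-p_\Sigma|/\lambda(z)\in[0.99,1.01]$. The inner radius of the annulus is at most $\lambda(z)/4$ and the outer radius is at least $3\lambda(z)$. Hence the annulus contains $D(z,\lambda(z)/2)$.

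Let $E'$ be the union of $E$ and the thin points $z$ for which $\Sigma(z)$ has type $E$. Define $F'$ likewise. Then
$$|x-y|\ge\max(\lambda(x),\lambda(y))/(b+2),\qquad x\in E',\ y\in F'.\tag{4.1}$$
Indeed, suppose that this fails. By Lemma 4.3(a), at least one of the two points was added. If only one was, then the other lies in its annulus, which contradicts the type. If both were, then $\Sigma(x)\subset D(x,2\lambda(x))\subset D(y,12b\lambda(y))$, and the same holds with $x$ and $y$ exchanged. So $\Sigma(x)=\Sigma(y)$, which again contradicts the types.

*Step 2: the function $\varphi$.* Let $\theta=1/(4b)$ and
$$\varphi(z)=\psi\big(\operatorname{dist}(z,E')/\lambda(z)\big),$$
where $\psi$ is $1$ on $[0,\theta]$, $0$ on $[2\theta,\infty)$, and linear in between. Then $\varphi=1$ near $E'$, and $\varphi=0$ near $F'$ by (4.1). Its gradient vanishes outside the closed set
$$W=\{z:\ \theta\le\operatorname{dist}(z,E')/\lambda(z)\le2\theta\},$$
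and $|\nabla\varphi|\le C/\lambda$ almost everywhere on $W$. Since $3\theta/(1-\theta)<1/(b+2)$, (4.1) also gives
$$\operatorname{dist}(\zeta,E'\cup F')\ge\theta\lambda(\zeta),\qquad\zeta\in W.\tag{4.2}$$
In particular $W$ contains no thin point. All points of large modulus are thin, so $W$ is compact and $\varphi$ is constant near $\infty$.

Choose a maximal family of points $\zeta_j\in W$ such that the discs $D(\zeta_j,\theta\lambda_j/8)$ are disjoint, where $\lambda_j=\lambda(\zeta_j)$. The family is finite, and $W$ can be partitioned into measurable sets $W_j\subseteq D(\zeta_j,\theta\lambda_j/2)$.

Put $D_j=D(\zeta_j,12b\lambda_j)$. This disc is mixed by Lemma 4.3(b). As $\zeta_j$ is not thin, $D_j$ contains two points of $P$ more than $\lambda_j/(12b)$ apart.

*Step 3: counting.* Fix an integer $\Lambda\ge4\cdot30^3$ with $\Lambda^{\eta/2}\ge2\cdot30^3$. Define the *level* $t_j$ as the largest integer $t\ge0$ such that $30^tD_j$ has depth at least $\Lambda^t$. By Lemma 4.2, $\Lambda^{t_j}\le k$. We claim that, for every $z\in\mathbb C$ and every integer $s\ge0$,
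$$\#\{j:\ t_j\le s,\ z\in6\cdot30^sD_j\}\le C\,30^{3s}\Lambda^{s+1}.\tag{4.3}$$

Let $J$ be this set of indices, assumed nonempty, and let $T=6\cdot30^s$. Let $D_*$ be the largest $D_j$ with $j\in J$, and let $r_*$ be its radius. Each $D_j$ with $j\in J$ contains a point of $P$ whose distance from $z$ is between $\lambda_j/(24b)$ and $24bT\lambda_j\le2Tr_*$. Assign $j$ to the dyadic annulus about $z$ that contains this point.

The indices assigned to one annulus have $\lambda_j$ in at most $C\log T$ dyadic ranges. By the disjointness in Step 2, each range contains at most $CT^2$ indices of $J$. Thus $P\cap D(z,2Tr_*)$ meets at least $\#J/(CT^3)$ annuli. On the other hand, $D(z,4Tr_*)\subseteq30^{s+1}D_*$, and this disc has depth less than $\Lambda^{s+1}$ because the level of $D_*$ is at most $s$. Lemma 4.3(d) now gives (4.3).

Next fix $t$ with $\Lambda^t\le k$. Select discs of depth at least $\Lambda^t$ one at a time, keeping their doubles disjoint, and at each stage take a radius at most twice the infimum of the eligible radii. The number $n_t$ of selected discs is bounded by Lemma 4.2.

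Let $D$ be any disc of depth at least $\Lambda^t$. The first selected disc whose double meets $2D$ has at most twice the radius of $D$, so its center lies in $6D$. Applying (4.3) with $s=t$ at the selected centers gives
$$\#\{j:t_j=t\}\le Cn_t\,30^{3t}\Lambda^{t+1}\le C\Lambda\,30^{3t}\big(k\log(2k)+\epsilon^2k^2\Lambda^{-t}\big).$$
Since $1+t\le2^t$, the choice of $\Lambda$ yields
$$\sum_j(1+t_j)\le C_\eta(\epsilon^2k^2+k^{1+\eta}).\tag{4.4}$$
By (4.2), each $W_j$ contributes at most $C$ to the integral in (b). This proves (b).

*Step 4: the rational function.* For $z\in E\cup F$, the Cauchy–Green formula gives
$$\varphi(z)=\varphi(\infty)+\frac1\pi\sum_j\int_{W_j}\frac{\bar\partial\varphi(\zeta)}{z-\zeta}\,dA(\zeta).$$
Let $d\ge1$ be an integer and $d_j=d(1+t_j)$. In the $j$th integral, replace $1/(z-\zeta)$ by
$$\sum_{l=0}^{d_j-1}\frac{(\zeta-\zeta_j)^l}{(z-\zeta_j)^{l+1}}.$$
This produces a rational function $f$ of degree at most $\sum_jd_j$. By (4.2), for $z\in E\cup F$,
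$$|\varphi(z)-f(z)|\le C\sum_ju_j^{d_j},\qquad u_j=\frac{\theta\lambda_j}{2|z-\zeta_j|}\le\frac12.$$
Let $s_j$ be the least integer $s\ge t_j$ with $z\in6\cdot30^sD_j$. If $s_j>t_j$, then $u_j\le2^{-(s_j+1)}$. Hence $u_j^{d_j}\le2^{-d(s_j+1)}$ in all cases, and (4.3) gives
$$|\varphi(z)-f(z)|\le C\sum_{s\ge0}30^{3s}\Lambda^{s+1}2^{-d(s+1)}\le\frac13$$
once $d$ is large enough in terms of $\eta$. Then $|1-f|\le1/3$ on $E$ and $|1-f|\ge2/3$ on $F$. Together with (4.4), this proves (a). ∎

## 5. Bounds at every accuracy

Theorem 4.1 gives little when $S_k$ is extremely small. In that range we can compare $Z_k$ with $S_k$ at the same index, with a factor that does not depend on the sets.

**Theorem 5.1.** *For all $E$ and $F$ and all $k\ge1$, we have $Z_k(E,F)\le Ck^{10}S_k(E,F)$.*

*Proof.* Let $\gamma=\sqrt2\,(k+1)^{3/2}$. It suffices to show that $Z_k\le Ck^8\delta^2$ whenever $\delta>0$ and $\delta^2>\gamma S_k$. We may assume that $\delta<1/4$.

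*Step 1: vector polynomials.* We first find polynomials $\mathbf p,\mathbf q:\mathbb C\to\mathbb C^{k+1}$ of degree at most $k$ with
$$\|\mathbf p\|<\delta\|\mathbf q\|\ \text{ on }E,\qquad\|\mathbf q\|<\delta\|\mathbf p\|\ \text{ on }F,\tag{5.1}$$
where the norms are Euclidean. Let $v(z)=(1,z,\dots,z^k)^T$ and $H(z)=v(z)v(z)^*$. Let $\mathcal K$ be the convex hull of the pairs $(H(x),-\delta^2H(x))$, $x\in E$, and $(-\delta^2H(y),H(y))$, $y\in F$.

Suppose that $\mathcal K$ contains a pair of positive semidefinite matrices. By Carathéodory's theorem there are nonnegative measures $\alpha$ on $E$ and $\beta$ on $F$, not both zero and with at most $2(k+1)^2+1$ atoms in total, such that
$$\delta\|f\|_{L^2(\beta)}\le\|f\|_{L^2(\alpha)}\le\delta^{-1}\|f\|_{L^2(\beta)},\qquad f\in\mathcal P_k.$$
Both measures are then nonzero. Also, $\beta$ has more than $k$ atoms, since otherwise some $f\in\mathcal P_k$ would vanish exactly on its support.

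Following the maximal volume principle [8], choose $k+1$ atoms $y_j$ so that the rows $\sqrt{\beta_j}\,v(y_j)^T$ have a determinant of largest modulus. By Cramer's rule, every other such row is a combination of these with coefficients of modulus at most $1$. So the vector $w=(\sqrt{\beta_j}f(y_j))_j$ satisfies $\|w\|\le\|f\|_{L^2(\beta)}\le\gamma\|w\|$. As in (2.3), the map $w\mapsto(\sqrt{\alpha_i}f(x_i))_i$ is a generalized Cauchy matrix. Its $k+1$ singular values lie in $[\delta,\gamma/\delta]$, so $S_k\ge\delta^2/\gamma$, which is a contradiction.

We can therefore strictly separate the compact set $\mathcal K$ from the cone of positive semidefinite pairs. This gives positive semidefinite matrices $G_1$ and $G_2$ such that $\mathbf p=G_1^{1/2}v$ and $\mathbf q=G_2^{1/2}v$ satisfy (5.1).

After dividing out common zeros, $u=\|\mathbf p\|/\|\mathbf q\|$ is a continuous map from the Riemann sphere to $[0,\infty]$. It has the same form after any Möbius change of variable. It takes the value $1$ somewhere, so we may assume that $u(\infty)=1$.

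*Step 2: two cutoff functions.* Let $F_1=\{u\ge2\delta\}$, and pass temporarily to a Möbius coordinate in which $E$ and $F_1$ are bounded. For $x\in E$ and $y\in F_1$, put
$$\kappa_1(x,y)=\frac{\mathbf p(y)^*\mathbf p(x)}{\|\mathbf p(y)\|^2},\qquad\kappa_2(x,y)=\frac{\mathbf q(x)^*\mathbf q(y)}{\|\mathbf q(x)\|^2}.$$
The quotients $(1-\kappa_1)/(x-y)$ and $(1-\kappa_2)/(x-y)$ are polynomials of degree less than $k$ in $x$ and in $y$, respectively. Hence the kernel
$$\frac{1-\kappa_1\kappa_2}{x-y}=\frac{1-\kappa_1}{x-y}+\kappa_1\frac{1-\kappa_2}{x-y}$$
has rank at most $k+(k+1)k$.

Moreover, $\kappa_1\kappa_2$ is the inner product of a vector that depends only on $x$ and has norm $u(x)\le\delta$ with a vector that depends only on $y$ and has norm $1/u(y)\le1/(2\delta)$. By Schur's bound for Hadamard products, entrywise multiplication by $\kappa_1\kappa_2$ multiplies the spectral norm by at most $1/2$. It follows that $S_{k^2+2k}(E,F_1)\le1/2$.

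Theorem 4.1(b) with $\eta=1$ now provides a Lipschitz function $\varphi_1$, equal to $1$ near $E$ and to $0$ near $F_1$, such that
$$\int|\nabla\varphi_1|\,\omega\,dA\le Ck^4,\qquad\omega(\zeta)=\sup_{z,z'\in E\cup F}\Big|\frac1{z-\zeta}-\frac1{z'-\zeta}\Big|.\tag{5.2}$$
Here we used $\omega\le2/\operatorname{dist}(\cdot,E\cup F_1)$. The integral in (5.2) is Möbius invariant, so we may return to the coordinate with $u(\infty)=1$. By symmetry there is a function $\varphi_2$ that satisfies the same estimate and equals $1$ near $F$ and $0$ near $\{u\le1/(2\delta)\}$. Both functions vanish near $\infty$.

*Step 3: a scalar rational function.* Let $\xi$ and $\xi'$ be independent standard complex Gaussian vectors, and set
$$h=\frac{\xi^*\mathbf p}{\xi^*\mathbf p+\xi'^*\mathbf q}\in\mathcal R_{k,k}.$$
Almost surely $h(\infty)$ is finite. By Bertini's theorem its poles $z_j$ are almost surely simple, since the components of $\mathbf p$ and $\mathbf q$ have no common zero.

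At a fixed point, split the numerator into a multiple of the denominator and an independent part. This shows that $h$ is distributed as
$$\frac{u^2}{1+u^2}+\frac u{1+u^2}\cdot\frac{g_1}{g_2},$$
where $g_1$ and $g_2$ are independent standard complex Gaussians. Since $\mathbb E|g_1/g_2|=\pi/2$, we have $\mathbb E|h|\le3u$ and $\mathbb E|1-h|\le3/u$.

The function $h$ may have poles on $E\cup F$, and we remove them. Let $\chi=1-\varphi_1-\varphi_2$ and $g=\chi h+\varphi_2$. Then $g=0$ near $E$, $g=1$ near $F$, and $g=h$ near $\infty$. For $z\in E\cup F$, the Cauchy–Green formula gives
$$g(z)=f(z)+\frac1\pi\int\frac{(1-h)\,\bar\partial\varphi_2-h\,\bar\partial\varphi_1}{z-\zeta}\,dA(\zeta),$$
where
$$f(z)=h(\infty)+\sum_j\frac{\chi(z_j)\operatorname{Res}_{z_j}h}{z-z_j}\in\mathcal R_{k,k}.$$
The oscillation of $g-f$ on $E\cup F$ is therefore at most
$$\int\big(|h||\nabla\varphi_1|+|1-h||\nabla\varphi_2|\big)\,\omega\,dA.$$
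We have $u\le2\delta$ on the support of $\nabla\varphi_1$ and $1/u\le2\delta$ on the support of $\nabla\varphi_2$. By (5.2), the expectation of this integral is at most $e:=Ck^4\delta$.

Hence, for some $\xi$ and $\xi'$ and after adding a constant to $f$, we have $|f|\le e$ on $E$ and $|1-f|\le e$ on $F$. If $e\le1/2$, then $r=f/(1-f)$ shows that $Z_k\le4e^2$. If $e>1/2$, this inequality is trivial. ∎

We can now compare the Zolotarev bound on the $\epsilon$-rank with the true worst case.

**Corollary 5.2.**

*(a) For all $E$ and $F$ and all $0<\epsilon\le1/2$,*
$$R_\epsilon\le K_\epsilon\le CR_\epsilon^2.$$
*The exponent $2$ cannot be lowered for any fixed $\epsilon$ in this range. If $\epsilon\le cR_\epsilon^{-20}$, then $K_\epsilon\le2R_\epsilon$.*

*(b) Let $\eta>0$ and $k^{-1/2+\eta}\le\epsilon\le1/2$. Then*
$$c\,\epsilon^2k^2\log\frac1\epsilon\ \le\ \sup\{K_\epsilon(E,F):R_\epsilon(E,F)\le k\}\ \le\ C_\eta\,\epsilon^2k^2\log\frac1\epsilon.$$

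*Proof.* Suppose that $R_\epsilon\le k$, that is, $S_k\le\epsilon$. Theorem 4.1(a) and submultiplicativity give, for every $\eta>0$,
$$K_\epsilon\le C_\eta(\epsilon^2k^2+k^{1+\eta})\log(1/\epsilon).\tag{5.3}$$

(b) Here $k^{1+\eta}\le\epsilon^2k^2$, so (5.3) is the upper bound. If $\epsilon k\ge9$, then the segments of Theorem 3.2 with $L=\lfloor\epsilon k/9\rfloor$ have $R_\epsilon\le k$ and $K_\epsilon\ge L^2\log(1/\epsilon)/15$. If $\epsilon k<9$, then $k<81$ and $\epsilon>1/9$. The lower bound is then supplied by one-point sets, for which $R_\epsilon=K_\epsilon=1$.

(a) Let $k=R_\epsilon\ge1$. If $\epsilon\le ck^{-20}$ with $c$ small enough, then Theorem 5.1 gives
$$Z_{2k}\le Z_k^2\le(Ck^{10}\epsilon)^2\le\epsilon.$$
Otherwise $\log(1/\epsilon)\le C\log(2k)$. Since $\epsilon^2\log(1/\epsilon)$ is bounded, (5.3) with $\eta=1/2$ then gives $K_\epsilon\le Ck^2$. The exponent is optimal by (b) with $\eta=1/4$ and $k\to\infty$. ∎

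This determines the order of the largest possible loss in the $\epsilon$-rank. For an individual singular value our answer is less complete. By (3.1) and Theorem 5.1, the smallest constant $C_k$ such that $Z_k\le C_kS_k$ for all $E$ and $F$ lies between $c\sqrt k$ and $Ck^{10}$, and we have not determined its order.
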